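# The Price of Positive Definiteness in Maximum Correntropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. bounded the error of the *maximum correntropy criterion* (MCC) in a scalar *errors-in-variables* (EIV) model where $M>N/2$ of the $N$ samples have noise at most $\varepsilon$ and input amplitude at least $c$. We determine how far a better bandwidth or kernel can improve their bound. Let $Q=M/(2M-N)\ge4$. We construct one data set on which every unimodal Mercer kernel, at every bandwidth, has error above $\pi\sqrt{(Q-3)/2}\,\varepsilon/c$. We also construct such a kernel whose error is always below $\pi\sqrt{Q/2}\,\varepsilon/c$. Scale mixtures of Gaussians lose a further factor of order $\sqrt{\log Q}$, while a rectangular window, which is not positive definite, has error at most $2\varepsilon/c$.

## I. INTRODUCTION

Correntropy compares two signals through a shift-invariant Mercer kernel [2], [3]. The decay of the kernel limits the influence of outliers, and its positive definiteness makes the criterion a mean square error in a feature space. Chen, Xing, Zhao, Xu and Príncipe [1] proved an error bound for the Gaussian kernel that holds under arbitrarily large input and output outliers. Their bound diverges as the outlier fraction approaches one half, and they left the best choice of bandwidth open.

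Related upper bounds are known for vector parameters and other kernels [4], for the kernel risk-sensitive loss [5], and for multi-kernel correntropy [6]. In robust statistics, maximum bias curves have been computed for given losses [7], [8], and a jump loss has minimax bias among M-estimates with general scale [7]. These works do not quantify what is lost by requiring positive definiteness, and we know of no earlier result that does.

We show that this requirement forces the divergence, and we find the best attainable error up to an additive term that tends to zero. The lower bound holds even when the kernel is chosen with knowledge of the data and the true parameter.

Our main tool is related to an inequality of Boas and Kac [11], [12], which goes back to Fejér [10]. It says that a continuous positive definite $\kappa$ vanishing outside $(-R,R)$ has $\kappa(1)\le\kappa(0)\cos\frac{\pi}{\lceil R\rceil+1}$. We prove a version with monotonicity in place of compact support. Summation along a lattice and the sine windows used below come from [10]–[13]. Placing outliers at one point of high leverage is a standard device of maximum bias theory [7].

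Section II sets up the problem, Section III contains the theorems and proofs, Section IV gives examples, and Section V concludes.

## II. KERNEL BASED PARAMETER ESTIMATION FOR THE SCALAR EIV MODEL

As in [1], one observes
$$\tilde x_i=x_i+u_i,\qquad d_i=w_0x_i+v_i,\qquad i=1,\dots,N,$$
and estimates $w_0\in\mathbb R$. Fix $c>0$ and $\varepsilon_u,\varepsilon_v\ge0$ with $\varepsilon=\varepsilon_v+|w_0|\varepsilon_u>0$. Put
$$z_i=\frac{\tilde x_i}{c},\qquad r_i=\frac{v_i-w_0u_i}{\varepsilon},\qquad t=\frac{c\,(w-w_0)}{\varepsilon}.$$
Then $d_i-w\tilde x_i=\varepsilon(r_i-tz_i)$, and $t$ is the estimation error in units of $\varepsilon/c$.

A *Mercer kernel* here is a real, continuous, nonconstant, positive definite function $\kappa$ on $\mathbb R$. It is *unimodal* if it is nonincreasing on $[0,\infty)$. With $\varepsilon$ absorbed into the bandwidth, the MCC solutions are the global minimizers of
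$$L(t)=\sum_{i=1}^N\ell(r_i-tz_i),\tag{1}$$
where $\ell=\kappa(0)-\kappa$.

An even continuous function $\ell$ with $\ell(0)=0$ is of *negative type* if
$$\sum_{j,k}a_ja_k\,\ell(y_j-y_k)\le0\quad\text{whenever}\quad\sum_ja_j=0.\tag{2}$$
By Schoenberg's theorem [14], $\sqrt{\ell(y-y')}$ is then a distance between points of a Hilbert space. The triangle inequality gives
$$\ell(ky)\le k^2\ell(y),\qquad k=1,2,\dots\tag{3}$$

Let $\mathcal H$ consist of the nonzero functions of negative type that are nondecreasing on $[0,\infty)$. It is closed under dilations and contains $\kappa(0)-\kappa$ for every unimodal Mercer kernel. It also contains the unbounded losses $|y|^p$, $0<p\le2$. For $\ell\in\mathcal H$, (3) shows that $\ell(y)>0$ when $y\ne0$. The cost (1) has a minimizer, since it does not decrease as $t$ moves away from a suitable compact interval.

## III. MAIN RESULTS

Call sample $i$ an *inlier* if $|u_i|\le\varepsilon_u$ and $|v_i|\le\varepsilon_v$. A data set is *admissible* if it meets the two assumptions of [1].

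*Assumption 1*: There are exactly $M$ inliers, with $N/2<M<N$.

*Assumption 2*: Every inlier has $|\tilde x_i|\ge c$.

We write
$$K=N-M,\qquad G=M-K,\qquad Q=M/G,$$
so that $K/M=1-1/Q$ and $K/G=Q-1$.

**Remark 1**: An inlier has $|z|\ge1$ and $|r|\le1$. Every such pair is realized by an inlier: take $v=r\varepsilon_v$, $u=-r\,\mathrm{sgn}(w_0)\varepsilon_u$ and $x=cz-u$. An arbitrary pair $(z,r)$ is realized by an outlier with $u>\varepsilon_u$ and $v=\varepsilon r+w_0u$. We can therefore specify data sets by their pairs $(z_i,r_i)$.

### A. A lower bound for all unimodal Mercer kernels

The first lemma limits how closely a loss of negative type can imitate a step.

*Lemma 1*: Let $T\ge2$ and $P(T)=2T^2/\pi^2+5/4$. There is a finite $X>0$, depending only on $T$, with the following properties.

(i) Every $\ell\in\mathcal H$ satisfies
$$\ell(T-1)-\ell(1)\le\Big(1-\frac1{P(T)}\Big)\ell(X).\tag{4}$$

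(ii) If $\ell$ is of negative type, not necessarily monotone, and $1-\eta\le\ell\le1$ on $[T-1,\infty)$, then $\max_{[0,1]}\ell\ge1/P(T)-X\eta$.

One $X$ serves for all $T$ in a compact subinterval of $[2,\infty)$.

*Proof*: Set
$$\delta=\frac1{P(T)-0.02}<\frac12,\qquad\theta=1-\delta,\qquad q=\frac{3\delta}2,\qquad\varphi=\frac\pi T\le\frac\pi2 .$$
Let $\mu$ be the probability measure with mass $(1-q)/2$ at each of $\pm1$ and mass $q$ spread uniformly over $[-1,1]$. Its Fourier transform is
$$\hat\mu(\omega)=(1-q)\cos\omega+q\,\frac{\sin\omega}{\omega}.$$
This decreases on $[0,\pi]$. For $|\omega|\ge\pi$ it is at most $1-q+q/3=\theta$.

The elementary inequality $\sin\varphi/\varphi\le(2+\cos\varphi)/3$ gives $1-\hat\mu(\varphi)\ge(1-\delta)(1-\cos\varphi)$. From $1-\cos\varphi\ge\varphi^2/2-\varphi^4/24$ we get
$$\frac1{1-\cos\varphi}\le\frac2{\varphi^2}+\frac1{6-\varphi^2/2}<\frac2{\varphi^2}+0.23=\frac{1-\delta}{\delta}.$$
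Hence $\hat\mu(\varphi)<\theta$, and $\hat\mu(\varphi')<\theta$ for some $\varphi'\in(0,\varphi)$. Put $D=1/(1+\cos T\varphi')$. Considering $|\omega|\le\varphi'$ and $|\omega|>\varphi'$ separately gives
$$\hat\mu(\omega)\le\theta+D(1+\cos T\omega)\qquad\text{for all }\omega.\tag{5}$$

Choose an even $n$ with $\theta+D/n\le1-1/P(T)$, and let $X=nT$. The same $\varphi'$ works for nearby $T$, so $X$ can be chosen locally bounded. Enlarging $X$ only weakens (i) and (ii), so the last assertion follows from them by compactness.

For $\ell$ of negative type, define
$$\psi(y)=-\frac1n\sum_{j,k=0}^{n-1}(-1)^{j-k}\,\ell\big(y+(j-k)T\big).$$
The signs $(-1)^j$ sum to zero, so (2) shows that $\psi$ is positive definite. By Bochner's theorem, $\psi(y)=\int\cos\omega y\,dF(\omega)$ for a finite positive measure $F$. Integrating (5) against $F$ yields
$$\int\psi\,d\mu\le\theta\psi(0)+D\big(\psi(0)+\psi(T)\big).\tag{6}$$

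Let $B$ be any constant, $g=B-\ell$, and $p_k=\max(1-|k|/n,0)$. Since $\sum_k(-1)^kp_k=0$, we have $\psi(y)=\sum_k(-1)^kp_k\,g(y+kT)$. As $g$ is even,
$$\psi(0)+\psi(T)=\sum_k(-1)^k(p_k-p_{k-1})g(kT)=\frac{g(0)-g(nT)}n=\frac{\ell(X)}n .$$
Thus (6) becomes
$$\int g\,d\mu\le\theta B+\frac Dn\,\ell(X)+\int E(|y|)\,d\mu(y),\tag{7}$$
where
$$E(y)=\sum_{k=1}^{n-1}(-1)^{k+1}p_k\big[g(kT-y)-2\theta g(kT)+g(kT+y)\big].\tag{8}$$

For (i), take $B=\ell(X)$ and $0\le y\le1$. The arguments of $g$ in (8), read in order, are nondecreasing and lie in $[T-1,X]$. On that interval $g$ is nonnegative and nonincreasing.

Every partial sum of the coefficients in (8) is at most 1. To see this, put $S_k=\sum_{j=1}^k(-1)^{j+1}p_j\in[0,1]$, with $S_0=0$. The partial sum before the $k$th bracket is $(2-2\theta)S_{k-1}$, and $1/2<\theta<1$.

- For odd $k$, the largest partial sum within the bracket is $(2-2\theta)S_{k-1}+p_k\le S_k\le1$.
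- For even $k$, it is $(2-2\theta)S_{k-1}+(2\theta-1)p_k\le1$.

Summation by parts now gives $E(y)\le g(T-y)\le g(T-1)$. Since $\int g\,d\mu\ge g(1)$, (7) implies $g(1)-g(T-1)\le(\theta+D/n)B$. This proves (4).

For (ii), take $B=1$. Then $0\le g\le\eta$ on $[T-1,\infty)$, so $E(y)\le4\eta\sum_{k\ge1}p_k\le X\eta$. Hence (7) gives $1-\max_{[0,1]}\ell\le1-1/P(T)+X\eta$. ∎

Because $X$ does not depend on the loss, one data set can defeat all losses at once.

*Lemma 2*: Let $\mathcal C\subseteq\mathcal H$ be closed under dilations. Suppose that $R>1$, $X>0$ and $0\le\theta<1-G/K$ satisfy
$$\ell(R)-\ell(1)\le\theta\,\ell(X)\qquad\text{for all }\ell\in\mathcal C.\tag{9}$$
For each $\tau<R+1$ there is an admissible data set on which, for every $\ell\in\mathcal C$, every minimizer of (1) exceeds $\tau$.

*Proof*: The condition on $\theta$ implies $K>G\ge1$. Choose $\eta\in(0,1/4)$ so that $a=1-2\eta$ satisfies $a(R+1)>\tau$. Put
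$$b=aR+1-\eta,\qquad Z_1=R/\eta,\qquad Z_2=\max(X,bZ_1)/\eta .$$
The data set has three clusters:

1. $K$ inliers $(1,r_i)$, with $r_i\in[1-\eta,1]$ not all equal;
2. $G$ inliers $(Z_1,0)$;
3. $K$ outliers $(Z_2,bZ_2)$.

Given $\ell\in\mathcal C$, let $A=\ell(aR)$ and $B=\ell(\eta Z_2)$, so $B\ge A>0$. Since $0\le b-r_i\le aR$ in the first cluster,
$$L(b)\le KA+GB.\tag{10}$$

Let $t\le b-\eta$. The third cluster contributes at least $KB$ to $L(t)$. If $|t|\ge\eta$, the second contributes at least $GA$. The first contributes a positive amount, because its residuals cannot all vanish. Therefore
$$L(t)>KB+GA\overset{(a)}{\ge}KA+GB .$$
If $|t|<\eta$, every residual of the first cluster exceeds $a$, and
$$L(t)\ge KB+K\ell(a)\overset{(b)}{\ge}KB+K(A-\theta B)>KA+GB .$$
Here (a) is the inequality $(K-G)(B-A)\ge0$, and (b) uses (9) for $y\mapsto\ell(ay)$. By (10), every minimizer exceeds $b-\eta=a(R+1)>\tau$. ∎

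*Theorem 1*: If $Q\ge4$, there is an admissible data set on which, for every $\ell\in\mathcal H$, every optimal solution $\hat w$ satisfies
$$|\hat w-w_0|>\frac{\pi\varepsilon}{c}\sqrt{\frac{Q-3}{2}} .\tag{11}$$

*Proof*: Take $T=\pi\sqrt{(Q-5/2)/2}>2$. Then $P(T)=Q-5/4<K/G$. By Lemma 1(i), Lemma 2 applies with $\mathcal C=\mathcal H$, $R=T-1$, $\theta=1-1/P(T)$ and $\tau=\pi\sqrt{(Q-3)/2}$. ∎

**Remark 2**: The data set is fixed before the loss is chosen. Hence (11) applies to every rule that selects a bandwidth, mixture weights or an entire unimodal Mercer kernel from the data.

### B. A kernel that matches the lower bound

*Theorem 2*: For every $Q>1$ there is a compactly supported unimodal Mercer kernel such that, on every admissible data set, every MCC solution satisfies
$$|\hat w-w_0|<\frac{\pi\varepsilon}{c}\sqrt{\frac Q2}.\tag{12}$$

*Proof*: Write $T=\pi\sqrt{Q/2}=m+\gamma$, with $m\ge2$ an integer and $0\le\gamma<1$. We interlace two of Fejér's sine windows. For integers $j$ and $0\le y<1$, let
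$$f(j-1+y)=\begin{cases}\sin\frac{\pi j}{m+1},&y<\gamma,\ 1\le j\le m,\\[2pt] \sin\frac{\pi j}{m},&y\ge\gamma,\ 1\le j\le m-1,\\[2pt] 0,&\text{otherwise},\end{cases}$$
and define
$$\kappa(y)=\frac{\int f(x)f(x+y)\,dx}{\int f(x)^2\,dx}.\tag{13}$$
This function is continuous, nonnegative and positive definite. It has $\kappa(0)=1$ and vanishes for $|y|\ge T-1$.

The sequence $\frac1{m+1}<\frac1m<\frac2{m+1}<\dots<\frac m{m+1}$ is symmetric about $1/2$. So, apart from finitely many points, the superlevel sets of $f$ are intervals centered at $(T-1)/2$. The overlap of two concentric intervals does not increase as one is shifted away. Integrating over pairs of levels shows that $\kappa$ is unimodal.

For $n\ge2$,
$$\sum_{j=1}^{n-1}\sin^2\frac{\pi j}n=\frac n2,\qquad\sum_{j=1}^{n-1}\sin\frac{\pi j}n\sin\frac{\pi(j+1)}n=\frac n2\cos\frac\pi n .$$
Let $n$ be random, equal to $m+1$ with probability $\gamma$ and to $m$ otherwise, so that $\mathbf E[n]=T$. Then
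$$\begin{aligned}T\big(1-\kappa(1)\big)&=\mathbf E\Big[n\Big(1-\cos\frac\pi n\Big)\Big]\overset{(c)}{\le}\frac{\pi^2}2\,\mathbf E\Big[\frac1n-\frac1{2n^3}\Big]\\&\overset{(d)}{\le}\frac{\pi^2}2\Big(\frac1T+\frac3{8T^3}-\frac1{2T^3}\Big)<\frac{\pi^2}{2T}.\end{aligned}$$
Step (c) uses $1-\cos y\le y^2/2-y^4/28$ on $[0,\pi/2]$. Step (d) uses Jensen's inequality for $n^{-3}$, the identity $\mathbf E[1/n]=\frac1T+\frac{\gamma(1-\gamma)}{m(m+1)T}$, and $m(m+1)\ge2T^2/3$.

It follows that $\kappa(1)>1-1/Q=K/M$. At $t=0$, the sum $\sum_i\kappa(r_i-tz_i)$ is at least $M\kappa(1)>K$. For $|t|\ge T$, every inlier has a residual of size at least $T-1$, so the sum is at most $K$. Every maximizer therefore has $|t|<T$. ∎

**Remark 3**: Bounds (11) and (12) differ by $O(Q^{-1/2})\,\varepsilon/c$. Like the bandwidth condition in [1], the kernel (13) uses $\varepsilon$ and $M/N$.

### C. Gaussian kernels and their mixtures

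Put $\lambda=\varepsilon^2/(2\sigma^2)$. In our notation, Theorem 1 of [1] states that if $e^{-\lambda}>K/M$, the Gaussian kernel of bandwidth $\sigma$ gives $|t|\le1+R$, where $e^{-\lambda}-e^{-\lambda R^2}=K/M$. The function
$$\Theta(R)=\max_{\lambda>0}\big(e^{-\lambda}-e^{-\lambda R^2}\big)=(1-R^{-2})\,R^{-2/(R^2-1)}$$
increases from 0 to 1 on $(1,\infty)$. Let $R_Q$ solve $\Theta(R_Q)=1-1/Q$. The smallest bound available from [1] is then $1+R_Q$, at
$$\sigma^2=\frac{\varepsilon^2(R_Q^2-1)}{4\log R_Q}.\tag{14}$$
Since $1-\Theta(R)\sim2R^{-2}\log R$, we have $R_Q\sim\sqrt{Q\log Q}$.

Let $\mathcal G\subset\mathcal H$ consist of the losses $\int_{(0,\infty)}(1-e^{-\lambda y^2})\,d\nu(\lambda)$ with $\nu$ a positive measure. This class covers all centered Gaussian scale mixtures, including the Cauchy kernel and $\exp(-|y|^p)$ for $0<p\le2$.

*Corollary 1*: Let $Q>2$ and $\tau<1+R_{Q-1}$. There is an admissible data set on which every optimal solution, for every $\ell\in\mathcal G$, has error above $\tau\varepsilon/c$.

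*Proof*: Choose $R\in(1,R_{Q-1})$ with $\tau<1+R$, and $\theta$ with $\Theta(R)<\theta<1-G/K$. Define $\zeta>0$ by $\theta(1-e^{-\zeta})=\Theta(R)$, and put $X^2=\zeta R^2/\Theta(R)$. We claim that
$$e^{-\lambda}-e^{-\lambda R^2}\le\theta\,(1-e^{-\lambda X^2})\qquad\text{for all }\lambda>0.$$
If $\lambda X^2\ge\zeta$, the right side is at least $\Theta(R)$. Otherwise concavity makes it at least $\Theta(R)\lambda X^2/\zeta=\lambda R^2$. Both quantities bound the left side. Integrating against $\nu$ gives (9), and Lemma 2 applies. ∎

**Remark 4**: Thus no bandwidth rule or scale mixture improves the worst-case guarantee of (14) by more than replacing $Q$ with $Q-1$. As $Q\to\infty$, the bandwidth (14) is asymptotic to the threshold $\varepsilon/\sqrt{2\log(M/K)}$, as Remark 3 of [1] suggested.

**Remark 5**: Without positive definiteness the divergence can be avoided. The rectangular window selects a $t$ that fits at least $M$ samples to within 1. One of these is an inlier, so $|t|\le2$. This is the usual argument for least median of squares [9]. Likewise, the argument of [1] applied to $\exp(-\lambda|y|^p)$, with the best $\lambda$, gives $|t|\le1+R_Q^{2/p}$. For large $Q$ this falls below (11) exactly when $p>2$, which is exactly when that kernel is not positive definite [3].

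### D. Prescribed inliers and oscillating kernels

The order $\sqrt Q$ does not depend on the special inliers of Lemma 2.

*Theorem 3*: Take any $M$ inliers with $1\le|z_i|\le C$, and put
$$s^2=\min_t\frac1M\sum_{\text{inliers}}(r_i-tz_i)^2,\qquad Y=\pi s\sqrt{Q/2}.$$

(i) If $Y\ge30C$, one can add $K$ outliers so that, for every $\ell\in\mathcal H$, every minimizer has $t>Y/C-26$.

(ii) Some unimodal Mercer kernel gives $|t|<Y+2$ for every choice of $K$ outliers.

*Proof*: (i) Put $h=3C$, $R=Y-8h\ge2h$ and $b=(R-1)/C$. Let $X$ serve in Lemma 1 for all $T\in[2,R/h+1]$. Place all outliers at $(Z,bZ)$, where $Z=\max(R,2hX)$. Given $\ell\in\mathcal H$, let $A=\ell(R)$ and $B=\ell(Z)\ge A$. Then $L(b)\le MA$.

For $H\in[h,2h]$, apply (4) to $y\mapsto\ell(Hy)$ with $T=R/H+1$. This gives $\ell(H)\ge B/P(T)-(B-A)$. Since $5\pi^2/8<2.5^2$,
$$H^2P(T)\le\frac2{\pi^2}(R+3.5H)^2\le\frac2{\pi^2}(Y-h)^2 .$$
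Every $y\in(0,h]$ has an integer multiple in $[h,2h]$. By (3), therefore,
$$\ell(y)\ge\beta y^2\quad\text{for }|y|\le h,\qquad\text{where }\ \beta=\frac{\pi^2B}{2(Y-h)^2}-\frac{B-A}{h^2}.$$

For $|t|\ge2$, each inlier residual is at least as large in size as at $t=0$. The inlier part of $L$ is thus minimized on $[-2,2]$, where all inlier residuals have size at most $h$. So that part is always at least $Ms^2\beta$, trivially so if $\beta\le0$. Using $s\le1\le h$ and $\pi^2s^2/2=Y^2/Q$, we obtain
$$Ms^2\beta>GB-M(B-A)=MA-KB .$$
For $t\le b-1$ the outliers add at least $KB$, whence $L(t)>MA\ge L(b)$. Finally, $b-1\ge Y/C-26$.

(ii) Let $R=Y+1$ and use Bohman's kernel [13], which is (13) with $f(x)=\sin(\pi x/R)$ on $[0,R]$ and $f=0$ elsewhere. It is unimodal by the argument in Theorem 2, and
$$1-\kappa(y)=\frac{\|f(\cdot+y)-f\|_2^2}{2\|f\|_2^2}\le\frac{y^2\|f'\|_2^2}{2\|f\|_2^2}=\frac{\pi^2y^2}{2R^2}.$$
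At the least squares fit of the inliers, the correntropy sum is at least $M(1-\pi^2s^2/(2R^2))>K$. For $|t|\ge R+1$ it is at most $K$. ∎

For a kernel fixed in advance, unimodality can be dropped without changing the leading constant.

*Theorem 4*: Let $\kappa$ be any Mercer kernel. Suppose that every admissible data set has at least one MCC solution with $|t|\le\xi$. Then
$$\xi\ge(1-o(1))\,\pi\sqrt{Q/2}\qquad\text{as }Q\to\infty,$$
where the $o(1)$ term depends only on $Q$.

*Proof*: Assume $Q>4$, and scale $\ell=\kappa(0)-\kappa$ so that $\sup\ell=1$. Let $\ell_\infty=\liminf_{y\to\infty}\ell(y)$. For given inliers, let $F$ be their part of (1) and $F_*=\min_{|t|\le\xi}F(t)$. By hypothesis, $\min_{|t|\le\xi}L(t)\le L(b)$ for all $b$ and all choices of outliers.

Outliers at $(y_0/b,y_0)$ have residual 0 at $t=b$. As $b\to\infty$, their residual tends to $y_0$ uniformly on $|t|\le\xi$. Taking $\ell(y_0)$ arbitrarily close to 1 gives
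$$F_*+K\le\liminf_{b\to\infty}F(b).\tag{15}$$
Outliers at $(Z,bZ)$ with $Z\to\infty$ give in the same way
$$F_*+K\ell_\infty\le F(b)\qquad\text{for all }b>\xi.\tag{16}$$

First put all inliers at $(1,0)$. Then (15) gives $\ell_\infty\ge K/M$, and (16) gives
$$\ell(y)\ge(K/M)^2\ge1-2/Q>1/2\qquad\text{for }|y|>\xi.\tag{17}$$

Next put $M-2G$ inliers at $(1,r)$, where $0\le r\le1$, and $2G$ inliers at $(Z,0)$. Since $F\le M$, (15) provides a point $t_Z$ with $F(t_Z)\le G$. Then $\ell(Zt_Z)\le1/2$, so $|t_Z|\le\xi/Z$ by (17). Letting $Z\to\infty$ shows that $\ell(r)\le1/(Q-2)$.

Fix $T\ge2$ and let $k=\lfloor\xi/(T-1)\rfloor+1$. By (3), the function $y\mapsto\ell(ky)$ is at most $k^2/(Q-2)$ on $[0,1]$. By (17), it is at least $1-2/Q$ on $[T-1,\infty)$. Lemma 1(ii) gives
$$\frac{k^2}{Q-2}\ge\frac1{P(T)}-\frac{2X}{Q}.$$
Since $\xi\ge(T-1)(k-1)$, we get $\xi/\sqrt Q\ge(T-1)/\sqrt{P(T)}-o(1)$, uniformly in $\kappa$, $M$ and $N$. This holds for every fixed $T$, and $(T-1)/\sqrt{P(T)}\to\pi/\sqrt2$ as $T\to\infty$. ∎

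## IV. ILLUSTRATIVE EXAMPLES

### A. Example 1

Let the inliers have a majority of one, so that $N=2M-1$ and $Q=M$. Table I encloses the best attainable worst-case error, in units of $\varepsilon/c$. Its entries come from the formulas of Section III and are rounded outward. In each row, the kernel (13) has a smaller worst-case error than any rule for choosing a Gaussian scale mixture.

**Table I. Best attainable worst-case error**

| $N$ | $M$ | Gaussian scale mixtures | All unimodal Mercer kernels | Rectangular window |
|---|---|---|---|---|
| 21 | 11 | 7.8 to 8.3 | 6.2 to 7.4 | at most 2 |
| 101 | 51 | 19.4 to 19.7 | 15.3 to 15.9 | at most 2 |
| 1001 | 501 | 69.7 to 69.9 | 49.5 to 49.8 | at most 2 |

### B. Example 2

Let the true input be $\pm c$ and let $\varepsilon_u=0$. Suppose the inlier output noises are independent, uniform on $[-\varepsilon,\varepsilon]$, and independent of the input.

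If outliers affect only the output, all $z_i$ equal $\pm1$. The loss $|y|\in\mathcal H$ then returns a median of the numbers $r_iz_i$, so $|t|\le1$ for every $Q$.

Now allow outliers in the input as well. Theorem 3 applies with $C=1$, and $s^2\to1/3$ almost surely as $M\to\infty$. For each large fixed $Q$, the best worst-case error within $\mathcal H$ is eventually $\pi\sqrt{Q/6}+O(1)$, with an absolute constant. In this example the divergence is caused by the input outliers of the EIV model.

## V. CONCLUSION

Under the assumptions of [1], the best worst-case error of correntropy estimation with a unimodal Mercer kernel is
$$\Big(\pi\sqrt{Q/2}+O(Q^{-1/2})\Big)\frac{\varepsilon}{c},\qquad Q=\frac{M}{2M-N}.$$
A better kernel therefore improves the optimized bound of [1] by a factor asymptotic to $\sqrt{2\log Q}/\pi$, and choosing the kernel from the data gains essentially nothing more. Oscillating Mercer kernels fixed in advance have the same leading constant. Among fixed shift-invariant kernels, an error that stays bounded up to the breakdown point requires giving up positive definiteness.

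These results concern global optima, adversarial outliers and high outlier fractions. The sharp constants for vector parameters are not determined here.
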